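# Exact Distributed Training of the Optimal Margin Distribution Machine: The Round Exponent Is About Half the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Optimal margin Distribution Machine* (ODM) is commonly scaled up by splitting the data among machines. This paper studies how many communication rounds are then needed to reach the exact global solution. We consider the linear kernel in fixed dimension $d$, a worst-case partition of $M$ instances, unrestricted regularization, and messages of $M^{1/r}$ bits. Input numbers have $\mathrm{poly}(r)\log M$ bits, $M$ is large, and local computation is free. We propose a method that needs $O(r^{\lceil d/2\rceil}\log 2r)$ rounds. It removes two dimensions for each factor of $r$, whereas prune-and-search removes one. For ODM with positive tolerance, we prove that every protocol needs $\Omega(r^{\lfloor d/2\rfloor})$ rounds. The exponent is therefore exactly $d/2$ in even dimension. For general regularized sums of squared hinges it is exactly $\lceil d/2\rceil$ in every dimension. For $d\ge4$, this places ODM strictly between the hard-margin and the soft-margin SVM.

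## 1 Introduction

Margin theory attributes generalization to the whole distribution of margins [Gao and Zhou, 2013], and ODM [Zhang and Zhou, 2019] optimizes that distribution directly. This has a computational price. A hard-margin SVM is determined by at most $d+1$ instances, but the ODM solution can depend on all of them. Wang et al. [2023] scale ODM up by training on stratified partitions and merging the local solutions, following Graf et al. [2004] and Hsieh et al. [2014]. Their error bound vanishes once all partitions have been merged, and they leave for future work the case where bandwidth prevents gathering the data. We ask how many rounds exact training takes in that case.

Earlier work falls into three categories. The first is approximate optimization, such as distributed SVRG [Lee et al., 2017] and sketching [Andoni et al., 2020; Çekirge et al., 2025], whose cost grows with the required accuracy. The second is constraint sampling [Clarkson, 1995]. With it, Assadi et al. [2019] solve linear programs and hard-margin SVMs in $O(dr)$ passes using about $M^{1/r}$ memory, and they prove a lower bound linear in $r$. This approach needs a small determining set, which ODM lacks. The third is prune-and-search [Megiddo, 1984], which also applies to sums of losses [Zemel, 1984]. In the streaming model it pays a factor of $r$ per dimension [Chan and Chen, 2007], and for the median in one dimension this factor is necessary [Munro and Paterson, 1980].

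Prune-and-search decides on which side of each hyperplane the optimum lies. For a squared hinge we need less, because an approximation of the *curvature* at the optimum makes the rest of the problem cheap. Our contributions are threefold.

1. We give a partition strategy that recovers this curvature from subproblems of dimension $d-2$.
2. We give a procedure that, once the curvature is known, reaches the exact optimum in a number of rounds nearly linear in $r$, in every fixed dimension.
3. We prove a lower bound against all protocols. It matches the resulting exponent for ODM in even dimension, and for sums of squared hinges in every dimension.

Section 2 gives the preliminaries, Section 3 the method, and Section 4 the lower bound. Complete proofs are in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max(t,0)$, and take logarithms to base 2. The dimension $d$ is fixed. The number of instances is assumed large in terms of $d$ and the positive integers $r,\beta$ below. Unless stated otherwise, constants in $O(\cdot)$ do not depend on $r$ or $\beta$.

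### 2.1 Optimal Margin Distribution Machine

Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the linear ODM minimizes

$$p(w)=\frac12\|w\|^2+\frac{\lambda}{2M(1-\theta)^2}\sum_{i\in[M]}\Big[(1-\theta-y_iw^\top x_i)_+^2+\upsilon\,(y_iw^\top x_i-1-\theta)_+^2\Big].\tag{1}$$

Here $\theta\in[0,1)$ and $\upsilon>0$ are fixed rationals, and $\lambda>0$ is part of the input. We study the more general problem of minimizing

$$F(w)=q(w)+\frac12\sum_{i\in[n]}(\ell_i(w))_+^2,\qquad \ell_i(w)=a_i^\top w+b_i,\tag{2}$$

where $q$ is a strictly convex quadratic known to all machines.

An input has *precision* $\beta$ if its numbers are fractions over a common denominator, with numerators and denominator of at most $B=\beta\log n$ bits. For ODM we use $B=\beta\log M$. After rescaling, and repeating terms to account for $\upsilon$, Eqn. (1) is a case of Eqn. (2) with $n=O(M)$ and precision $O(\beta)$.

Let $w^\star$ minimize $F$, and let $\mathcal A=\{i:\ell_i(w^\star)>0\}$ be the set of *active* terms. For $S\subseteq[n]$ put $H_S=\nabla^2q+\sum_{i\in S}a_ia_i^\top$. The point $w^\star$ solves a linear system with matrix $H_{\mathcal A}$. By Cramer's rule there is $B'=O(B)$ such that

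$$\|w^\star\|<2^{B'},\qquad \ell_i(w^\star)\ne0\ \Rightarrow\ |\ell_i(w^\star)|\ge2^{-B'}.\tag{3}$$

### 2.2 Communication Model

The terms are divided arbitrarily among machines. In each *round* the machines speak in a fixed order, and each broadcasts one message. The output is computed from the transcript. A streaming algorithm gives such a protocol with one round per pass, since each machine can broadcast the memory state. Our upper bounds are streaming algorithms, charged only for the bits kept between input items. Our lower bounds hold for all protocols.

We use two standard facts.

- **John's theorem** [John, 1948]. A bounded convex set $W$ with nonempty interior lies in an ellipsoid $E(W)$ whose interior, shrunk by the factor $d$ about its center, lies in $W$.
- **The $\varepsilon$-net theorem** [Haussler and Welzl, 1987]. For ranges of bounded VC dimension and $N\le n^{O(1)}$, a uniform sample of size $O(N\log n)$ from a set $U$ hits, with probability $1-1/n$, every range containing at least $|U|/N$ elements. This applies to ranges defined by boundedly many polynomial inequalities of bounded degree.

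## 3 Proposed Method

Let $s$ be the power of two with $n^{1/r}\le s<2n^{1/r}$. The method stores $s^{O(1)}$ bits, so replacing $r$ by a constant multiple reduces the memory to $n^{1/r}$.

> **Algorithm 1** (dimension $d\ge2$)
> 1. Set $U=[n]$.
> 2. While $U\neq\emptyset$, for at most $r+1$ phases: solve recursively on a family of flats of dimension $d-2$, arrange most of $U$ into two sequences of strata, and keep a small remainder as the new $U$ (Section 3.2).
> 3. For every union $S$ of at most $d^2$ prefixes of these sequences, run the procedure of Section 3.3, in parallel.
> 4. Return a resulting point at which $\nabla F=0$.

### 3.1 Convergence

**Theorem 1.** *Fix $d$. For all $r,\beta\ge1$ and sufficiently large $n$, a randomized streaming algorithm with $n^{1/r}$ bits of memory finds the exact minimizer of Eqn. (2), for inputs of precision $\beta$, in*

$$O\big(r^{\lceil d/2\rceil}+r^{\lfloor d/2\rfloor}\log(2\beta r)\big)$$

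*passes, with probability at least $1-1/n$. The same holds for ODM with $M$ in place of $n$.*

The proof combines Lemmas 1 and 2 below. Step 2 makes $O(r)$ batches of recursive calls in dimension $d-2$, and Step 3 needs no recursion.

### 3.2 Partition Strategy

Put $\varepsilon=s^{-3}$, and let $C$ denote a sufficiently large constant. A phase has three steps.

**Cutting.** Draw independent uniform samples $R,R'$ from $U$, with replacement, of sizes $s^8$ and $s^4$. Let

$$\mathcal G=\{j2^e:\ j,e\in\mathbb Z,\ |j|\le16d/\varepsilon,\ |e|\le CB\}.$$

For all $\ell,\ell'\in R$ with linearly independent gradients, and all $v,v'\in\mathcal G$, recursively find the minimizer $z$ of $F$ on the flat $\{\ell=v,\ \ell'=v'\}$. If some $\nabla F(z)$ vanishes, we are done. Otherwise let $W_0$ be the intersection of the ball of radius $2^{B'}$ with all the halfspaces $\nabla F(z)^\top(w-z)<0$. Then $W_0$ contains $w^\star$ and misses all these flats.

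**Stratifying.** For a convex $W\subseteq W_0$ with nonempty interior, use coordinates $y$ in which $E(W)$ is the unit ball. Write a nonconstant term as

$$\ell=|\ell|_W\,(\hat a_\ell^\top y-t_\ell),\qquad \|\hat a_\ell\|=1.$$

Call it *live* on $W$ if $|t_\ell|\le1$ and $|\ell|_W\ge2^{-B'-2}$. Constant terms are never live.

We route the terms down two binary trees whose roots carry $W_0$. At a node $W$, the *direction* $u$ is $\pm\hat a_\ell$ for the first live $\ell\in R$. The two roots use opposite signs, and a live term enters a root with $\hat a_\ell^\top u\ge0$. Other terms enter the first root. At a child, the sign is chosen to have nonnegative inner product with the parent's direction, both viewed as linear functionals in the child's coordinates.

For each depth, draw an independent threshold $t$ uniformly from the multiples of $\varepsilon$ in $[-\frac1{2d},\frac1{2d}]$. The children of $W$ are

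$$W^-=W\cap\{u^\top y<t\},\qquad W^+=W\cap\{u^\top y\ge t\}.$$

A term arriving at $W$ is treated as follows.

- If it is not live, it joins the *front stratum* of $W$ when it is positive on all of $E(W)$, and the *back stratum* otherwise.
- If it is live, it is *exceptional* when $\|\hat a_\ell-u\|>\varepsilon$ or $|t_\ell-t|\le\varepsilon$. If $R$ has no live term, all live terms are exceptional and $W$ has no children.
- Any other term moves to $W^-$ when $t_\ell<t$, and to $W^+$ when $t_\ell>t$.

We expand only the nodes reached by a term of $R'$. All terms arriving at an unexpanded node form a *leaf stratum*. The strata of each tree are listed recursively in the order: front, subtree of $W^-$, subtree of $W^+$, back. A *prefix* is the union of an initial segment of such a list. Membership in a stratum can be decided from the stored samples, cuts and thresholds.

**Merging.** One pass computes $H_P$ for every prefix $P$. A stratum $V$ that follows the prefix $P$ is a *jump* if $H_{P\cup V}\not\preceq2H_P$. The new $U$ consists of the exceptional terms and the leaf strata that are jumps.

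**Lemma 1.** *Suppose the recursive calls are correct and no cutting step finds $w^\star$. With probability $1-o(1)$, the set $U$ is empty after $r+1$ phases, and some union $S$ of at most $d^2$ prefixes satisfies $S\subseteq\mathcal A$ and $H_{\mathcal A}\preceq O(r)\,H_S$.*

The reason is that a convex set missing all the flats sees the sampled hyperplanes as nearly parallel, at every scale. The active terms then essentially form a prefix. Locating its end by prune-and-search would need subproblems of dimension $d-1$. We avoid this, because the curvature of a prefix can double only $O(B)$ times. The same determinant argument is familiar from online row sampling [Cohen et al., 2016].

### 3.3 Acceleration for Known Curvature

Suppose $S\subseteq\mathcal A$ and $H_{\mathcal A}\preceq s^{1/6}H_S$. Add $\frac12\sum_{i\in S}\ell_i^2$ to $q$ and delete the terms of $S$. This leaves $w^\star$ unchanged. After a rational change of coordinates with $O(B)$ bits,

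$$\nabla^2q\succeq I,\qquad \operatorname{tr}H_{\mathcal A}\le\kappa:=2d\,s^{1/6}.\tag{4}$$

For a point $g$ and a radius $\rho$, one pass computes the quadratic

$$q_{g,\rho}=q+\frac12\sum_{i\in J(g,\rho)}\ell_i^2,\qquad J(g,\rho)=\{i:\ell_i(g)>\rho\|a_i\|\}.$$

Call $(g,\rho)$ *accepted* if $\|\nabla q_{g,\rho}(g)\|\le2\kappa\rho$. We maintain a ball of center $g$ and radius $\rho$ containing $w^\star$, starting from Eqn. (3), and repeat the following.

1. Let $Z$ be the set of terms whose hyperplanes pass within $2\rho$ of $g$, and let $\hat a_i$ be their unit normals.
2. Starting from the empty tuple, grow tuples of terms for $d$ passes. For a tuple whose normals span $V$, classify $Z$ by $\operatorname{dist}(\hat a_i,V)\in[2^{-e},2^{-e+1})$, for $0\le e\le O(B)$. Sample $s^2$ terms from each nonempty class, and extend the tuple by each of them.
3. For every tuple, including the empty one, list the minimizer of $q_{g,\rho}$ on the intersection of its hyperplanes. Also list a dyadic grid that covers the ball to within $\rho/s^2$.
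4. Test each listed point $g'$ with each power of two $\rho'\in[2^{-2CB},\rho]$. Take an accepted pair with the smallest $\rho'$. The new center is $g'$, and the new radius is $3\kappa\rho'$ rounded up to a power of two.

Once $\rho\le2^{-CB}$, Eqn. (3) gives $J(g,\rho)=\mathcal A$, and we return the minimizer of $q_{g,\rho}$.

**Lemma 2.** *If $S\subseteq\mathcal A$ and $H_{\mathcal A}\preceq s^{1/6}H_S$, this procedure returns $w^\star$ in $O(r\log(2\beta r))$ passes with probability $1-o(1)$.*

A tuple of hyperplanes very close to $w^\star$ fixes some coordinates, and a Newton step fixes the others. A volume potential shows that an attempt to gain $L$ bits in this way can fail only on $O(r)$ intervals of $\log(1/\rho)$, each of length $O(L)$.

Taking $S=\emptyset$ gives a result of independent interest. If $\lambda\max_i\|x_i\|^2$ stays bounded as $M$ grows, then ODM is solved exactly in $O(r\log(2\beta r))$ rounds in every fixed dimension.

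## 4 Lower Bound

**Theorem 2.** *Fix $k$. For every $r$ there is $\beta=O(r^k)$ with the following property. For large $n$, every randomized protocol with messages of $o(n^{1/r})$ bits that minimizes Eqn. (2) exactly with probability $2/3$, in dimension $2k-1$ and at precision $\beta$, needs at least*

$$\binom{k+r}{k}-2$$

*rounds. This holds already with $O(r^k)$ machines. The same bound holds for ODM in dimension $2k$, with $M$ in place of $n$, for any fixed rational $\theta\in(0,1)$ and $\upsilon>0$.*

The hard instance is a pointer-chasing problem [Nisan and Wigderson, 1993]. The optimum encodes $\binom{k+r}{k}-1$ random digits. The linear part of $q$ reveals each digit only after a random pad has been removed, and this pad is stored at an address determined by the earlier digits. Each machine's input must stay small, so it may depend on only $r$ digits. Fresh noise hides all the others. Decoy terms are kept inactive by placing them tangent to a parabola, which costs two dimensions per level.

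Applying Theorem 2 with $r-1$ covers messages of $n^{1/r}$ bits, and unused coordinates can be added freely. For $\beta$ a sufficiently large polynomial in $r$, the round complexity of Eqn. (2) is thus $\Theta(r^{\lceil d/2\rceil})$ for odd $d$. For even $d$, both Eqn. (2) and ODM with $\theta>0$ need between $\Omega(r^{d/2})$ and $O(r^{d/2}\log 2r)$ rounds.

For comparison, a simpler form of the construction shows that the square in the loss is essential for Theorem 1.

**Proposition 3.** *The bound of Theorem 2 holds in dimension $k+1$ for the soft-margin SVM objective $\frac12\|w\|^2+\frac\lambda M\sum_i(1-y_iw^\top x_i)_+$.*

The exponent of $r$ is therefore at most $1$ for the hard-margin SVM [Assadi et al., 2019], between $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ for ODM with $\theta>0$, and at least $d-1$ for the soft-margin SVM.

## 5 Conclusion

Under a worst-case partition and unrestricted regularization, exact training of the linear ODM has a round exponent of about half the dimension. Bounded regularization reduces the exponent to at most one. A factor of $\log r$ remains open in even dimension, and a factor of $r$ for ODM in odd dimension. Our method addresses communication only, and its constants grow quickly with $d$. In the future, it would be interesting to learn whether random or stratified partitions lower the exponent.

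## A Theoretical Proof

### A.1 Proof of Lemma 1

**Sampled terms are nearly parallel.** Let $\ell,\ell'\in R$ be live on $W$. We claim that $\min_\pm\|\hat a_\ell\pm\hat a_{\ell'}\|\le\varepsilon$.

Suppose not. Then both singular values of the map $y\mapsto(\hat a_\ell^\top y,\hat a_{\ell'}^\top y)$ exceed $\varepsilon/\sqrt2$. The set $W$ contains the open ball of radius $1/d$. Hence on $W$ the pair $(\ell/|\ell|_W,\ \ell'/|\ell'|_W)$ takes every value within $\varepsilon/(2d)$ of $(-t_\ell,-t_{\ell'})$.

Choose $e$ with $2^e/|\ell|_W\in[\frac{\varepsilon}{8d},\frac{\varepsilon}{4d}]$, and round $-t_\ell|\ell|_W$ to the nearest multiple of $2^e$. Since $\ell$ is live and $|\ell|_W\le2^{O(B)}$, the result lies in $\mathcal G$. Doing the same for $\ell'$ gives a queried flat that meets $W\subseteq W_0$, a contradiction.

Now apply the $\varepsilon$-net theorem to the ranges "live on a given ellipsoid" and "live, with normal farther than $\varepsilon$ from both $\pm u$". Simultaneously for all nodes, at most $|U|/s^7$ live terms are farther than $\varepsilon$ from both $\pm u$. The same bound holds for all live terms at a node where $R$ has none.

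**Orientation persists.** In its parent's coordinates, a child contains a ball of radius $1/(4d)$ and lies in the unit ball. The semi-axes of its ellipsoid therefore lie in $[1/(4d),d]$. A term passed to the child has its normal within $\varepsilon$ of the parent's direction, and so within $O(\varepsilon)$ of it in the child's coordinates. By the choice of sign, this normal is not within $\varepsilon$ of $-u$ at the child. The same is true at the roots by construction. So each node rejects at most $|U|/s^7$ terms on account of their direction.

**Few terms are carried over.** In the coordinates of $W$, the range of $u^\top y$ has length at most $2$, and passing to a child shortens it by at least $1/(2d)$. The oscillation of a term passed down thus shrinks by a factor of at most $1-1/(8d)$. This oscillation starts below $2^{O(B)}$ and exceeds $2^{-O(B)}$ while the term is live. Hence no term goes deeper than $O(B)$.

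There are then $O(Bs^4)\le s^5$ expanded nodes, and together they reject at most $|U|/s^2$ terms by direction.

At each depth, a term has $|t_\ell-t|\le\varepsilon$ with probability $O(\varepsilon)$. By Markov's inequality, with probability $1-o(1)$ at most $|U|/s^2$ terms are exceptional for this reason.

The fully expanded trees are independent of $R'$ and have $O(Bn)$ nonempty nodes. A node receiving more than $|U|/s^3$ terms is missed by $R'$ with probability at most $e^{-s}$. So with probability $1-o(1)$, all leaf strata have size at most $|U|/s^3$. Every jump at least doubles $\det H_P$, which lies between $2^{-O(B)}$ and $2^{O(B)}$. There are therefore $O(B)$ jumps.

The new $U$ thus has at most $|U|/s$ terms, and $r+1$ phases empty it.

**The active terms form a prefix, up to one stratum.** A term sent to $W^-$ is positive on $W^+$, and a term sent to $W^+$ is negative on $W^-$.

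Suppose $w^\star\in W$. The front stratum of $W$ is active. A term in its back stratum is either negative on $W$, or smaller than $2^{-B'}$ in absolute value there. By Eqn. (3) it is inactive.

Following the path of $w^\star$ down a tree, we see that its list consists of entirely active strata, then at most one mixed stratum, then entirely inactive strata. The mixed stratum is a leaf stratum.

Let $P$ be the longest prefix contained in $\mathcal A$. If the mixed stratum $V$ is not carried over, then $H_{P\cup V}\preceq2H_P$. Every active term leaves $U$ in some phase. Summing over the at most $2r+2$ lists gives $H_{\mathcal A}\preceq2\sum_PH_P$.

View these matrices $H_P$ as vectors, and choose among them a basis of their span with maximum volume [Awerbuch and Kleinberg, 2004]. It has at most $d^2$ elements. By Cramer's rule every $H_P$ is a combination of them with coefficients in $[-1,1]$. If $S$ is the union of the chosen prefixes, then every $H_P\preceq d^2H_S$, and the lemma follows. ∎

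### A.2 Proof of Lemma 2

**The test is reliable.** Let $J=J(g,\rho)$ and $F'=q+\frac12\sum_{i\in\mathcal A\cup J}(\ell_i)_+^2$. This function is $1$-strongly convex with minimizer $w^\star$, and

$$\|\nabla F'(g)-\nabla q_{g,\rho}(g)\|\le\sum_{i\in\mathcal A\setminus J}\rho\|a_i\|^2\le\kappa\rho .$$

So acceptance implies $\|g-w^\star\|\le3\kappa\rho$. Conversely, if $\|g-w^\star\|\le\rho$, then $J\subseteq\mathcal A$, the function $F'$ is $\kappa$-smooth, and the pair is accepted.

The maintained ball therefore always contains $w^\star$. If some listed point is within distance $\Delta\le\rho$ of $w^\star$, then either the new radius is at most $12\kappa\Delta$ or the procedure ends. Write $x=\log(1/\rho)$. The grid alone increases $x$ by at least $\log s$.

**A potential.** Fix an integer $L$ with $\log s\le L\le O(B)$, and put $\tau=2^{-L}$. Let $N(\rho)$ be the set of terms whose hyperplanes pass within $\rho$ of $w^\star$. For $m=0,\dots,2r$, let $Q_m$ contain each term independently with probability $s^{-m/2}$. These sets are used only in the analysis.

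Let $K_m(\rho)$ be the convex hull of the ball of radius $\tau^2$ and the vectors $\pm\hat a_i$ for $i\in Q_m\cap N(\rho)$. Define

$$\Psi_L(\rho)=\sum_m\mathbb E\log\operatorname{vol}K_m(\rho).$$

This function is nondecreasing, and its range has length $O(rL)$. Call $x$ *$L$-bad* if

$$\Psi_L(3\rho)-\Psi_L(\tau^{2d+2}\rho)\ge L/4 .$$

Bad positions that are pairwise more than $(2d+2)L+2$ apart use disjoint parts of this range. Hence the $L$-bad positions are covered by $O(r)$ intervals of length $O(L)$.

**Claim.** *If $x$ is not $L$-bad, the iteration increases $x$ by at least $L/2$ or ends the procedure.*

Let $N=N(\tau^{2d+2}\rho)$, so that $N\subseteq Z\subseteq N(3\rho)$. We may assume that whenever $N$ makes up at least a $1/s$ fraction of a class, the sample from that class contains a term of $N$. Each such event fails with probability at most $e^{-s}$, and there are $s^{O(1)}$ of them.

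Start from the empty tuple. While some $i\in Z$ has $\operatorname{dist}(\hat a_i,V)>\tau$, extend the tuple by a sampled term of $N$ whose normal is at distance at least $\tau^2$ from $V$.

Suppose that no such extension exists. For each power of two $\vartheta\in[\tau^2,\tau]$, let $n_\vartheta\ge1$ count the terms of $Z$ with $\operatorname{dist}(\hat a_i,V)\ge\vartheta$. At most $n_\vartheta/s$ of them lie in $N$. Choose $m$ with $1\le s^{-m/2}n_\vartheta<\sqrt s$. With probability at least $1-1/e-1/\sqrt s\ge1/2$, the set $Q_m$ contains one of these terms but none of those in $N$.

Let $I_m$ count the values $\vartheta$ for which $Q_m$ has this property. Then $\sum_m\mathbb E I_m\ge L/2$. If $I_m\ge1$, comparing the smallest and largest such $\vartheta$ shows that $K_m(3\rho)$ contains a point whose gauge with respect to $K_m(\tau^{2d+2}\rho)$ is at least $2^{I_m-1}$.

Adding a pair $\pm z$ of gauge $\gamma$ to a symmetric convex body multiplies its volume by at least $\gamma/d$. To see this, take the supporting hyperplane at $z/\gamma$. The parallel central section is the largest parallel section, and the double cone over it with apexes $\pm z$ has the required volume.

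The potential difference is therefore at least $L/2-(2r+1)(1+\log d)\ge L/4$. This contradicts the assumption that $x$ is not $L$-bad.

So within $d$ extensions we reach a tuple with $\operatorname{dist}(\hat a_i,V)\le\tau$ for all $i\in Z$. Its normals have smallest singular value $\Omega(\tau^{2d})$, so its flat passes within $\tau\rho$ of $w^\star$. Moreover,

$$\nabla q_{g,\rho}(w^\star)=-\sum_{i\in\mathcal A\setminus J}\ell_i(w^\star)\,a_i ,$$

where every index lies in $Z$ and has $\ell_i(w^\star)\le2\rho\|a_i\|$. The component of this gradient orthogonal to $V$ thus has norm at most $2\kappa\tau\rho$. Since $I\preceq\nabla^2q_{g,\rho}\preceq\kappa I$, the listed minimizer is within $4\kappa\tau\rho$ of $w^\star$. The new radius is at most $48\kappa^2\tau\rho\le\sqrt\tau\rho$, which proves the claim.

**Counting iterations.** Let $L_h=2^h\log s$, for $h$ from $0$ until $L_h$ exceeds the total range $O(B)$ of $x$. There are $O(\log(2\beta r))$ such values. Charge an iteration to the least $h$ for which its position is $L_h$-bad. It advances by at least $L_h/4$, by the grid when $h=0$ and by the claim otherwise. So each $h$ is charged $O(r)$ times. By the claim, only $O(1)$ iterations are uncharged. Each iteration takes $O(1)$ passes. ∎

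### A.3 Proof of Theorem 1

Let $P(d)$ denote the number of passes. Clearly $P(0)=O(1)$.

For $d=1$, sample $s^2$ breakpoints from the current open interval and evaluate $F'$ at them. With high probability this divides the number of breakpoints in the interval by $s$. When none remain, $F$ is quadratic there. Hence $P(1)=O(r)$.

For $d\ge2$, the restriction of $F$ to a queried flat is an instance of Eqn. (2) of dimension $d-2$ and precision $O(\beta)$. The calls of one phase share their passes. Step 3 of Algorithm 1 has $s^{O(1)}$ branches, and we stop any branch that exceeds the pass or memory bound of a correct one. Lemmas 1 and 2 give

$$P(d)\le O(r)\big(P(d-2)+1\big)+O\big(r\log(2\beta r)\big),$$

which solves to the stated bound.

One pass verifies any answer. Running $O(\log n)$ copies of each call in parallel therefore makes its failure probability an arbitrarily small power of $n$, which justifies assuming that all recursive calls are correct. The recursion has constant depth and branching $s^{O(1)}$, so the memory is $s^{O(1)}$. ∎

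### A.4 Proof of Theorem 2

The notation introduced here is local to this subsection and the next. We fix $k,r$ and let an integer $D$ tend to infinity. Until the final step, asymptotic notation may depend on $k$ and $r$. Put

$$\varepsilon=D^{-2},\qquad \eta=\varepsilon^{r+1},\qquad \omega=D^{-3r-4}.$$

**Step 1: the schedule.** Define words by the concatenation

$$\mathsf W(k,r)=\mathsf W(k-1,r),\ k,\ \mathsf W(k,r-1),$$

where $\mathsf W(0,r)$ and $\mathsf W(k,0)$ are empty. Write $\mathsf W(k,r)=v(1),\dots,v(T)$, so that $T=\binom{k+r}{k}-1$.

The *parent* $\operatorname{pa}(t)$ is the last time $u<t$ with $v(u)\ge v(t)$, or $0$ if there is none. Following parents from $j$ gives its *ancestors* $a_1<\dots<a_m=j$, and we set $a_0=0$. By induction $m\le r$. For an ancestor $a$ of $j$, we have $v<v(a)$ on $(\operatorname{pa}(a),a)$ and $v\le v(a)$ on $[a,j]$. Call $t$ *inner* if $v(t)=1$ and *outer* otherwise. Outer ancestors precede inner ones.

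Define

$$L_t=1+2\!\!\sum_{\operatorname{pa}(t)<u<t}\!\!L_u,\qquad E(t)=2\sum_{u<t}L_u,\qquad f_i(t)=\sum_{u\le t}\begin{cases}L_u,&i<v(u),\\1,&i\ge v(u).\end{cases}$$

The recursion for $\mathsf W$ gives $\Lambda:=\sum_tL_t\le3^{k-1}T$. Set

$$\psi_{j,i}=\omega^{2f_i(j)},\quad \delta_u=\omega^{2E(u)-2f_{v(u)}(u)},\quad g_j=\omega^{2E(j)+1},\quad A_{j,u}=\frac{\psi_{j,v(u)}\,\delta_u}{g_j},\quad \mu=\omega^{2\Lambda+3}.$$

These scales satisfy the following for all $i\in[k]$.

- **(a)** $\psi_{j+1,i}\le\omega^2\psi_{j,i}$, and $\mu\delta_u\le\omega\psi_{t,i}$ for all $u,t$.
- **(b)** If $a$ is an ancestor of $j$, then $A_{j,a}\ge1/\omega$, and $A_{j,u}\le\omega^2A_{j,a}$ whenever $\operatorname{pa}(a)<u\le j$ and $u\ne a$.
- **(c)** $\psi_{j,i}A_{j,u}\le\omega\psi_{t,i}$ if $j\le t<u$. In particular $A_{j,u}\le\omega$ for $u>j$.
- **(d)** $\psi_{j,i}A_{j,u}\le\omega\psi_{t,i}$ if $t<u$ and $u$ is an inner ancestor of $j$.

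Part (a) is immediate, since $\delta_u\le\omega^{-2}$. For the others, write $A_{j,u}=\omega^{2e(u)-1}$, where

$$e(u)=E(u)-E(j)+f_{v(u)}(j)-f_{v(u)}(u).$$

For (b), note that $e(j)=0$ and $f_{v(a)}(j)-f_{v(a)}(a)=j-a$. If $u>a$, then

$$e(u)-e(a)\ge2(u-a)+(j-u)-(j-a)\ge1 .$$

If $u<a$, then $v(u)<v(a)$, and

$$e(u)-e(a)\ge-(L_a-1)+(L_a+j-a)-(j-a)=1 .$$

For (c), let $\Sigma=\sum_{j<u'<u}L_{u'}$. Then $e(u)\ge2+2\Sigma-(\Sigma+1)=\Sigma+1$, while $f_i(t)-f_i(j)\le\Sigma$.

For (d), all times in $[u,j]$ are inner and have $L=1$. So $e(u)=-(j-u)$, while $f_i(j)-f_i(t)\ge j-u+1$.

**Step 2: the instance.** For a string $x\in[D]^m$ indexed by ancestors $a_1,\dots,a_m$, and for $\zeta\in\mathbb R^2$, let

$$\sigma(x)=\sum_{l:\,a_l\text{ outer}}\varepsilon^lx_l,\qquad z(x,\zeta)=\begin{cases}\big(x_m,\ \sigma(x_{<m})x_m+\varepsilon^mx_m^2/2\big)+\eta\zeta,&a_m\text{ outer},\\ (0,-x_m),&a_m\text{ inner}.\end{cases}$$

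Draw independent uniform secrets

$$Y_t=(X_t,\zeta_t,\pi_t)\in[D]\times[0,1)^2\times[0,1]^{[k]\times\{0,1\}},\qquad t\in[T].$$

Let $X^{(t)}$ list the digits $X_a$ over the ancestors $a$ of $t$, and put $z_t=z(X^{(t)},\zeta_t)$. The planted optimum $w^\star\in(\mathbb R^2)^k$ has blocks

$$w_i^\star=\sum_{t:\,v(t)=i}\delta_tz_t .$$

There are $K=2kT$ machines $(j,h,b)\in[T]\times[k]\times\{0,1\}$. Those with the same $j$ form *team* $j$. In every round the teams speak in the order $T,\dots,1$. Let $G=I+\mathbf 1\mathbf 1^\top\in\mathbb R^{k\times k}$, and define

$$\Pi_{j,h}w=g_j^{-1}\sum_iG_{hi}\psi_{j,i}w_i,\qquad A^h_{j,u}=G_{h,v(u)}A_{j,u}.$$

Then $\Pi_{j,h}w^\star=\sum_uA^h_{j,u}z_u$.

Machine $(j,h,b)$ holds a *table*. This is a complete $D$-ary tree whose depths correspond to the ancestors of $j$. Each nonroot node $x$ has a label $\bar\zeta_x\in[0,1)^2$, and each leaf also has a label $\bar\pi_x\in[0,1]$. All labels are independent and uniform, except along the path $X^{(j)}$. There the leaf receives $\pi_{j,h,b}$, and the node at depth $l$ receives

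$$\zeta_{a_l}+\sum_{a_{l-1}<u<a_l}\frac{A^h_{j,u}\,z_u}{\eta A^h_{j,a_l}}\pmod 1.\tag{5}$$

For each leaf $x$, put

$$P_x=\sum_lA^h_{j,a_l}\,z(x_{\le l},\bar\zeta_{x_{\le l}}),\qquad n_b(x)=(\sigma(x)+\eta b,\,-1).$$

The machine's terms are $\sqrt{g_j}\,\ell_x$, where

$$\ell_x(w)=2+\bar\pi_x-\bar\pi_{x^-}+n_b(x)^\top(\Pi_{j,h}w-P_x).$$

Here $x^-$ is the lexicographic predecessor of $x$ among the leaves with the same outer digits, and $\bar\pi_{x^-}=0$ if there is none.

**Step 3: optimality.** By (b), the sum in Eqn. (5) is $o(1)$. So with probability $1-o(1)$ no label wraps around. In that case

$$\Pi_{j,h}w^\star=P_{X^{(j)}}+\Delta_{j,h},\qquad \Delta_{j,h}=\sum_{u>j}A^h_{j,u}z_u=O(D\omega).$$

Let a leaf $x$ first differ from $X^{(j)}$ at depth $l$, and put $\alpha=X_{a_l}-x_l\neq0$.

If $a_l$ is outer, the contribution of depth $l$ to $n_b(x)^\top(P_{X^{(j)}}-P_x)$ is

$$A^h_{j,a_l}\Big(-\varepsilon^l\alpha^2/2+O\big((D\varepsilon^{l+1}+\eta)|\alpha|\big)\Big)\le-A^h_{j,a_l}\,\varepsilon^r/3 .$$

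If $a_l$ is inner, the contribution is $A^h_{j,a_l}\alpha$. By (b), in both cases it dominates the later depths and tends to infinity in absolute value.

Hence the active leaves are exactly those $x\le X^{(j)}$ with the same outer digits as $X^{(j)}$. Let $\nu_j\le D^r$ be their number. Their pads telescope, so

$$\sum_x(\ell_x(w^\star))_+=R_{j,h,b}:=\pi_{j,h,b}+\nu_j\big(2+n_b(X^{(j)})^\top\Delta_{j,h}\big)+\sum_{l:\,a_l\text{ inner}}A^h_{j,a_l}\,\nu_{j,l}.$$

Here $\nu_{j,l}=\sum_{x\text{ active}}(X_{a_l}-x_l)$, and $|\nu_{j,l}|\le D^{r+1}$. Leaves that agree with $X^{(j)}$ through depth $l$ contribute zero to this sum. So $\nu_{j,l}$ depends only on the digits up to time $a_l$.

Using this formula for $R_{j,h,b}$, define a vector $c$, as a function of the secrets alone, by

$$c_i=\mu w_i^\star+\sum_{j,h,b}\psi_{j,i}\,G_{hi}\,R_{j,h,b}\,n_b(X^{(j)}).\tag{6}$$

Let $q(w)=\frac\mu2\|w\|^2-c^\top w$, and give $c$ to every machine. When no label wraps around, $\nabla F(w^\star)=0$. The first coordinate of $w_1^\star$ is zero, so we may restrict $F$ to the other $2k-1$ coordinates.

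**Step 4: what $c$ reveals.** Let

$$V_t=\big(c,\ (X_u,\zeta_u)_{u\le t},\ (\pi_u)_{u<t}\big).$$

We claim that the joint law of $V_t$ and $Y_{>t}$ is within $o(1)$, in total variation, of the product of their laws.

Fix $(X_u,\zeta_u)_{u\le t}$ and $(\pi_u)_{u<t}$, and consider how Eqn. (6) depends on $Y_{>t}$.

- The term $\mu w^\star_i$ is controlled by (a).
- A team $j\le t$ depends on $Y_{>t}$ only through the summands $u>t$ of $\Delta_{j,h}$. These are controlled by (c).
- For a team $j>t$, an inner summand with $a_l\le t$ is fixed together with its normal, because the outer ancestors precede $a_l$. Inner summands with $a_l>t$ are controlled by (d), and the rest by (a).

Hence $c_i/\psi_{t,i}$ is the sum of a fixed vector, the vector $\sum_{h,b}G_{hi}\pi_{t,h,b}\,n_b(X^{(t)})$, and a remainder of size $O(D^{r+1}\omega)$ that does not depend on $\pi_t$.

The matrix acting on $\pi_t$ is $G\otimes[n_0\ n_1]$, whose inverse has norm $O(1/\eta)$. The remainder therefore translates the uniform vector $\pi_t$ by $O(D^{r+1}\omega/\eta)=O(1/D)$. This changes its law by $o(1)$, which proves the claim.

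**Step 5: round elimination.** Fix a deterministic protocol with $T-2$ rounds and messages of $N=o(D)$ bits. We show that its transcript, together with $V_{T-1}$, predicts $X_T$ with probability at most $1/5+o(1)$.

Consider a machine of team $j$, and let $\xi$ be its planted path with its labels. For $t\le T-2$, let $\xi^t$ be the part of $\xi$ belonging to the ancestors at most $t$. Thus $\xi^t=\xi$ when $t\ge j$. Put $\xi^{T-1}=\xi$.

Given $c$ and a transcript, let $\mathcal E^t$ be the set of tables consistent with the machine's first $t$ messages. Write $\Pr(\cdot\mid\xi^t)$ for the law of a uniform table with the labels of $\xi^t$ fixed. The tables are independent given the secrets. So, given the secrets, a transcript has probability $\prod\Pr(\mathcal E^{T-2}\mid\xi)$, where the product is over the machines.

Define a simulation in which each message of round $t$ is drawn with probability

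$$\Pr(\mathcal E^t\mid\xi^t)/\Pr(\mathcal E^{t-1}\mid\xi^t),$$

or arbitrarily if the denominator vanishes. The simulated history through the messages of the teams $j>t$ in round $t$ is generated from $V_t$ and fresh randomness. The full simulated transcript is generated from $V_{T-1}$, so by Step 4 it predicts $X_T$ with probability $o(1)$.

The ratio of the true to the simulated probability is the product, over machines and rounds, of

$$\varrho_t=\Pr(\mathcal E^t\mid\xi^{t+1})/\Pr(\mathcal E^t\mid\xi^t).$$

Let $\gamma=1/(10KT)$. Call a step *good* if its message has simulated probability at least $\gamma2^{-N}$ and $\varrho_t\ge1-\gamma$. In the simulation, the first condition fails with probability at most $\gamma$. If it holds and the machine's earlier steps were good, then

$$\Pr(\mathcal E^t\mid\xi^t)\ge(\gamma2^{-N-1})^T=e^{-o(D)} .$$

For $j\le t$ we have $\varrho_t=1$. For $j>t$, Step 4 lets us treat $Y_{>t}$ as independent of $V_t$ and the history, at a cost of $o(1)$. By Eqn. (5), the continuation of $\xi^t$ then has a uniform address and uniform labels. It lies in a uniformly chosen one of $D$ independent subtrees.

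We now use the averaging argument of Raz [1998]. Conditioning on $\mathcal E^t$ gives these subtrees relative entropies that sum to at most $\ln(1/\Pr(\mathcal E^t\mid\xi^t))=o(D)$. By Pinsker's inequality, their average total variation distance from uniform is $o(1)$. For each address, $\varrho_t$ is the density of the newly fixed labels given $\mathcal E^t$. Hence $\mathbb E(1-\varrho_t)_+=o(1)$, and the second condition fails with probability $o(1)$.

So all steps are good with simulated probability at least $1-KT\gamma-o(1)$, and then the ratio is at least $1-KT\gamma$. The true and simulated joint laws of the secrets and the transcript are therefore within $1/5+o(1)$ in total variation, as required.

Given $V_{T-1}$, any point within $\delta_T/4$ of $w^\star$ determines $X_T$. By averaging over its coins, no randomized protocol finds such a point with probability $2/3-o(1)$ in $T-2$ rounds.

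**Step 6: rounding, and embedding into ODM.** Take $D=\Theta(n^{1/r})$, and pad with zero terms or zero instances. Every scale above lies between $n^{-O(\Lambda)}$ and $n^{O(\Lambda)}$, with absolute constants in the exponents, and $\Lambda=O(r^k)$.

We use the following observation. Suppose a convex function exceeds its minimum by more than $2e_0$ on a sphere around its minimizer. Then any convex function within $e_0$ of it on that ball has its minimizers inside the ball.

Since $F$ is $\mu$-strongly convex, the machines can round their coefficients and $c$ to $O(\Lambda\log n)$ bits while moving the minimizer by less than $\delta_T/8$. This proves the statement for Eqn. (2).

For ODM, start from the rounded instance. Add a coordinate $w_0=1+\tau u$, where $\tau>0$ is small, and put

$$\chi=\frac{1-\theta}{\upsilon(1+\theta)},\qquad \chi'=1+\upsilon\chi^2 .$$

For each term $\ell=a^\top w+b$, and once for $\ell=0$, create two instances with margins

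$$(1-\theta)w_0-\tau(a^\top w+bw_0)\qquad\text{and}\qquad(1+\theta)w_0+\chi\tau(a^\top w+bw_0).$$

Add one instance with margin $\tau^2\chi'c^\top w/(1-\theta)$, and choose $\lambda$ so that $M(1-\theta)^2/\lambda=\tau^2\chi'\mu$. Each machine builds its instances locally, and the first speaker takes the three public ones.

Because $\theta>0$, for small $\tau$ each instance activates at most its intended side of the loss near $(w^\star,0)$. On the unit ball around $(w,u)=(w^\star,0)$, the function $\chi'\mu\,p$ then equals, up to an additive constant and an error of $\tau n^{O(\Lambda)}$,

$$\Phi(w,u)=\chi'q(w)+\frac12\sum_\ell\Big[\big(\ell(w)-(1-\theta)u\big)_+^2+\upsilon\big(\chi\ell(w)+(1+\theta)u\big)_+^2\Big].$$

We have $\Phi(w,0)=\chi'F(w)$, and $\partial_u\Phi(w,0)=0$ by the choice of $\chi$. The pair for $\ell=0$ makes $\Phi$ strongly convex in $u$ as well. So $\Phi$ is minimized at $u=0$ and the minimizer of $F$. By the observation, a suitable $\tau=n^{-O(\Lambda)}$ places the $w$-part of the ODM solution within $\delta_T/4$ of $w^\star$. ∎

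### A.5 Proof of Proposition 3

Keep the schedule of A.4, but use scalar blocks $w_i$, scalar labels $\zeta$, teams of $k$ machines $(j,h)$, and $z(x,\zeta)=x_m+\eta\zeta$ at all times. Give machine $(j,h)$ the loss

$$g_j\sum_x(2+\bar\pi_x-\bar\pi_{x^-})\,(1+\Pi_{j,h}w-P_x)_+ ,$$

where $x^-$ is now the predecessor of $x$ among all leaves.

By (b), the $P_x$ increase in lexicographic order, with gaps tending to infinity. The active leaves are thus the $\nu_j\le D^r$ leaves $x\le X^{(j)}$. The point $w^\star$ minimizes the sum $F$ of $q$ and these losses when

$$c_i=\mu w_i^\star+\sum_{j,h}\psi_{j,i}G_{hi}(2\nu_j+\pi_{j,h}).$$

Step 4 now follows from (a) and the invertibility of $G$. Step 5 and the rounding are unchanged.

To obtain an SVM, absorb the positive weights into the affine functions. For each resulting $\ell=a^\top w+b$, create one instance with margin $w_0-\tau(a^\top w+bw_0)$, four with margin $w_0$, and two with margin $-w_0$. Add one instance with margin $\tau c^\top w$, and set $M/\lambda=\tau\mu$.

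Put $w_0=1+\tau u$. On the unit ball around $(w^\star,0)$, the SVM objective multiplied by $\mu$ equals, up to a constant and an error of $\tau n^{O(\Lambda)}$,

$$q(w)+\sum_\ell\big[(\ell(w)-u)_++2|u|\big].$$

This is at least $F(w)+|u|$, with equality at $u=0$. The observation in Step 6 completes the proof. ∎
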